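# THE UNIFORM VALUE OF COUNTABLE STATE ZERO-SUM STOCHASTIC GAMES WITH CONTINUOUS STOCHASTIC LIMIT MATRICES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We study zero-sum stochastic games with a countable state space, compact action sets and bounded payoffs. Payoffs and transitions are continuous in the actions, and the players observe states and actions. The question is whether such a game has a uniform value. For finite games this is the theorem of Mertens and Neyman [13]. For a single decision maker, Kadota [10] carried much of the finite undiscounted theory to countable state spaces under his Condition (UD). This condition permits several ergodic classes, and it holds in every finite model because it concerns pure stationary policies only. Our purpose is to prove the Mertens–Neyman theorem under (UD), and to obtain the uniform value under a much weaker condition of the same kind.

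Section 2 introduces Condition (C): *the Cesàro limit matrix of each pair of pure stationary strategies is stochastic and depends continuously on the pair.* Nothing is assumed about randomized strategies or rates of convergence, and there may be infinitely many ergodic classes. Section 3 reduces a game satisfying (C) to one with a finite recurrent set. Section 4 encloses the latter between two finite games and proves that under (C) the uniform value exists at every state (Theorem 1). Moreover, (C) is necessary and sufficient for the uniform value to exist for all payoffs and all restrictions of the action sets, and to be continuous in the restriction (Theorem 2). In Section 5 we show that under (UD) the guarantees are uniform in the initial state and also hold for the pathwise average (Theorem 3). Section 6 shows that neither half of (C) can be omitted, and that the simultaneous Doeblin condition is not enough.

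Earlier results on countable games under recurrence conditions, such as those of Federgruen [7] and Altman, Hordijk and Spieksma [1], assume enough ergodicity to make stationary strategies optimal; see the survey [9]. They exclude even the Big Match [4], which satisfies (C). The general criterion in [13] assumes a bound on the variation of the discounted values. Other results treat special classes, such as absorbing [14], recursive [12], definable [5] and commutative [20] games. Theorem 1 does not subsume these, nor the results for unbounded payoffs or Borel state spaces. Games without a limit value were found by Vigeral [21] and Ziliotto [22].

Continuity of the limit matrix, or of the number of ergodic classes, is a familiar hypothesis for one decision maker [8], [6]. Our decomposition of the state space is of the type introduced by Bather [3]. Letting a player resolve what a finite model forgets is the idea of game-based abstraction [11]. We compare the two finite games through the determinant identity of Attia and Oliu-Barton [2]; a related perturbation bound is due to Solan [18].

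## 2. Preliminaries.

A game $\Gamma$ has a countable state space $S$. In state $i$, players 1 and 2 simultaneously choose actions from nonempty compact metric spaces $A_i$ and $B_i$. Give $U_i=A_i\times B_i$ the maximum metric. If $u\in U_i$ is chosen, player 2 pays $r(i,u)\in[0,1]$ to player 1, and the next state is $j$ with probability $p(j|i,u)$. Both functions are continuous in $u$. We call $(i,u)$ a *move*.

Let $X_t$ and $r_t$ be the state and payoff at stage $t=0,1,\dots$. A *strategy* may use the past states and actions, and private lotteries. A *control* $\pi$ is a rule of the same kind for a single decision maker who chooses $u$. Every pair of strategies is a control. Let $x_n(i;\sigma_1,\sigma_2)$ be the expectation of $\bar r_n=n^{-1}\sum_{t<n}r_t$, and put

$$\underline x(i)=\sup_{\sigma_1}\liminf_n\inf_{\sigma_2}x_n(i;\sigma_1,\sigma_2),\qquad \overline x(i)=\inf_{\sigma_2}\limsup_n\sup_{\sigma_1}x_n(i;\sigma_1,\sigma_2).$$

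Then $\underline x\le\overline x$. If they are equal, their common value $x$ is the *uniform value*. In that case the $n$-stage values converge to $x$. So do the values $V_\beta$ for the payoff $(1-\beta)\sum\beta^tr_t$ as $\beta\to1$, since Abel means are averages of Cesàro means.

Let $F=\prod_iU_i$, with the compact product topology, be the set of pairs of pure stationary strategies. We use two known results.

**(A)** Let $\beta<1$. For any payoff function, some $f\in F$ maximizes the discounted payoff among all controls, from every state [15, Section 6.2]. The discounted game has optimal randomized stationary strategies, and $V_\beta(i)=\operatorname{val}\{(1-\beta)r(i,\cdot)+\beta\sum_jp(j|i,\cdot)V_\beta(j)\}$, where val is the value in mixed actions [17], [9].

**(B)** A game with finitely many states and actions has a uniform value $x$. For each $\varepsilon>0$ there are $n_0$ and a strategy of player 1 which secure $\mathbf E\,\bar r_n\ge x-\varepsilon$ for $n\ge n_0$ and $\mathbf E\liminf\bar r_n\ge x-\varepsilon$ against every strategy. The symmetric statement holds for player 2 [13].

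For $f\in F$ let $P(f)$ be the transition matrix, with $t$-step probabilities $p_f^{(t)}$. Put $\bar P_n(f)=n^{-1}\sum_{t<n}P(f)^t$. The entrywise limit $P^*(f)=(p_f^*(i,j))$ always exists. An *ergodic class* is a positive recurrent class, and $\nu(f)$ is the number of these.

**CONDITION (C).** *For every $f\in F$ the matrix $P^*(f)$ is stochastic, and each entry $p_f^*(i,j)$ is continuous in $f$.*

If the states and actions are finite in number, $F$ is finite and (C) holds. By Scheffé's lemma, a family of probability vectors which is entrywise continuous on a compact metric space is $\ell^1$-continuous and tight. This applies to $p(\cdot|i,u)$ and $p_f^{(t)}(i,\cdot)$, and under (C) to $p_f^*(i,\cdot)$.

We also need an auxiliary condition. Put $\tau_K=\min\{t\ge1:X_t\in K\}$.

**CONDITION (R).** (R1) *There is a finite set $K_0$ such that $\lim_n\sup_\pi\mathbf E_i^\pi(\tau_{K_0}-n)^+=0$ for every $i$.* (R2) *The function $\nu$ is continuous on $F$.*

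Suppose (R1) holds. Then it holds for every finite $K\supset K_0$. With $\tau=\tau_K$, define the *embedded data* on $K$ by

$$Q_f(k,k')=\mathbf P_k^f(X_\tau=k'),\qquad m_f(k)=\mathbf E_k^f\tau,\qquad w_f(k)=\mathbf E_k^f\sum_{t<\tau}r_t. \tag{1}$$

These are uniform limits of finite-horizon quantities, so they are continuous in $f$. The map $E\mapsto E\cap K$ is a bijection from the ergodic classes of $f$ to those of $Q_f$. For a finite stochastic matrix $Q$, the number $\nu(Q)$ of ergodic classes equals $\dim\ker(I-Q)$ and is upper semicontinuous in $Q$. Thus (R1) alone makes $\nu(f)$ upper semicontinuous.

## 3. Reduction to a game with a finite recurrent set.

Condition (C) is assumed throughout this section.

**LEMMA 1.** *For $i\in S$ and $\varepsilon>0$ there is a finite set $H$ such that, for every control $\pi$,*

$$\limsup_{\beta\to1}\,(1-\beta)\sum_t\beta^t\mathbf P_i^\pi(X_t\notin H)\le\varepsilon .$$

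PROOF. Let $\delta_i$ be the unit row vector at $i$. The function $f\mapsto\|\delta_i\bar P_n(f)-\delta_iP^*(f)\|_1$ is continuous, and it tends to 0 for each $f$. By compactness there is an $N$ such that every $f$ has an $n\le N$ for which this norm is less than $\varepsilon/2$.

Put $P_\beta=(1-\beta)\sum\beta^tP^t$. Then $P^*P_\beta=P^*$ and $P_\beta-PP_\beta=(1-\beta)(I-PP_\beta)$. Hence, for every $f$ and its $n$,

$$\|\delta_iP_\beta-\delta_iP^*\|_1\le\|\delta_i(I-\bar P_n)P_\beta\|_1+\|\delta_i(\bar P_n-P^*)P_\beta\|_1\le2N(1-\beta)+\varepsilon/2 .$$

Choose $H$ with $p_f^*(i,S-H)\le\varepsilon/2$ for all $f$, and apply (A) to the indicator of $S-H$. ∎

Call a nonempty set $C\subset S$ *communicating* if every $i\in C$ has a move with $p(C|i,u)=1$, and every state of $C$ leads to every other by such moves. A union of communicating sets with a common point is communicating. So the maximal ones are disjoint, and we call them *components*. The components and the singletons of the remaining states are the *blocks*.

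A move $(i,u)$ is *internal* if $i$ lies in a component $C$ and $p(C|i,u)=1$. Otherwise it is *external*. Let $\mathcal E(C)$ be the set of external moves at the states of a block $C$. An ergodic class of $f$ is communicating, so it lies in a component and $f$ uses only internal moves on it.

Let $(j,u)\in\mathcal E(C)$. We say that $f$ *steers $C$ to* $(j,u)$ if $f(j)=u$ and, at every other state of $C$, it uses an internal move which begins a shortest internal path to $j$. Then no ergodic class of $f$ meets $C$, since such a class would contain $j$.

**LEMMA 2.** (a) *For every block $C$, the set $\mathcal E(C)$ is compact in the disjoint union of the $U_i$. In particular it involves only finitely many states.*

(b) *For $i_0\in S$ and $\varepsilon>0$ there is a finite set $H\ni i_0$ such that, under every control from $i_0$, the probability that some external move leads outside $H$ is at most $\varepsilon$.*

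PROOF. In (a) we may assume that $C$ is a component. Let $(j_n,u_n)\in\mathcal E(C)$, and let $f_n$ steer $C$ to this move. Passing to a subsequence, assume $f_n\to f$. For $i\in C$ we have $p_{f_n}^*(i,C)=0$, and so $p_f^*(i,C)=0$. As $P^*(f)$ is stochastic, $C$ is not closed under $f$. Thus $p(C|j,f(j))<1$ for some $j\in C$. For large $n$ the move $(j,f_n(j))$ is then external, which forces $j_n=j$. Hence $(j_n,u_n)\to(j,f(j))\in\mathcal E(C)$.

For (b), let $[i]$ be the block of $i$. Put $\alpha_0=1$ and

$$\alpha_{n+1}(i)=\max_{(j,u)\in\mathcal E([i])}\sum_lp(l|j,u)\alpha_n(l), \tag{2}$$

where the maximum over the empty set is 0. The first external move of a play from $i$ is made in $[i]$. By induction, $\alpha_n(i)$ bounds the probability of making at least $n$ external moves.

The functions $\alpha_n$ are constant on blocks and decrease to a limit $\alpha$. By (a) and Dini's theorem, (2) holds with $\alpha$ on both sides. Let $f$ steer each block that has external moves to a maximizer. Then $\alpha=P(f)\alpha$, and so $\alpha=P^*(f)\alpha$. The ergodic classes of $f$ lie in blocks without external moves, where $\alpha=0$. Therefore $\alpha=0$.

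Take $N$ with $\alpha_N(i_0)\le\varepsilon/2$, and put $H_0=\{i_0\}$. By (a) and tightness, choose finite sets $H_{n+1}\supset H_n$ such that every external move from a block meeting $H_n$ leads into $H_{n+1}$ with probability at least $1-\varepsilon/(2N)$. Then $H=H_N$ has the required property. ∎

**LEMMA 3.** *Every component $C$ contains a finite set $K_C$ such that $\lim_n\sup_\pi\mathbf E_i^\pi(\tau_{K_C}-n)^+=0$ for all $i\in C$, where $\pi$ ranges over the controls using only internal moves.*

PROOF. By randomizing over countably many internal moves at each state, we obtain a stationary control $\xi$ whose chain on $C$ is irreducible. By Lemma 1 this chain is positive recurrent. Fix $o\in C$, and let $H_\varepsilon$ be given by Lemma 1 for $o$ and $\varepsilon$. Put $K_C=H_{1/2}\cap C$ and $\tau=\tau_{K_C}$. For $i\in C$, let $b_i<\infty$ be the largest mean time to reach $i$ under $\xi$ from a state of $K_C$, counted as 0 from $i$ itself.

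Given $i$ and $\pi$, consider the following control from $o$. Use $\xi$ until $i$ is reached. Then repeat independent cycles, in each of which $\pi$ is used until $\tau$ and $\xi$ is used until the state is $i$ again.

A cycle has mean length between $\mathbf E_i^\pi\tau$ and $\mathbf E_i^\pi\tau+b_i$. On average it spends at most $1+b_i$ stages in $K_C$. By the renewal reward theorem, the expected fraction of time spent in $K_C$ has a limit not exceeding $(1+b_i)/\mathbf E_i^\pi\tau$. This limit is 0 if $\mathbf E_i^\pi\tau=\infty$, including the case of a cycle that may never end. By Lemma 1 the limit is at least $1/2$. Hence $\mathbf E_i^\pi\tau\le T_i:=2(1+b_i)$.

The same argument applied to the time spent outside $H_\varepsilon$ gives

$$\mathbf E_i^\pi\#\{t<\tau:X_t\notin H_\varepsilon\}\le\varepsilon(T_i+b_i).$$

Now $(\tau-n)^+$ counts the stages $t$ with $n\le t<\tau$. Conditioning on the first such stage spent in $H_\varepsilon$, and using $\mathbf P_i^\pi(\tau>n)\le T_i/n$, we obtain

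$$\mathbf E_i^\pi(\tau-n)^+\le\varepsilon(T_i+b_i)+n^{-1}T_i\max_{j\in H_\varepsilon\cap C}T_j .$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

Fix $i_0$ and $\varepsilon$, and take $H$ from Lemma 2(b). Let $S'$ be the union of the finitely many blocks meeting $H$. Define a game $\Gamma'$ on $S'\cup\{\partial\}$, where $\partial$ is absorbing and has payoff 0. It agrees with $\Gamma$ on $S'$, except that every transition of an external move into $S-H$ is redirected to $\partial$. At each state the external moves form an open set, which is also closed by Lemma 2(a). So the transitions of $\Gamma'$ are continuous.

**LEMMA 4.** *The game $\Gamma'$ satisfies* (R). *Under any control from $i_0$, the plays of $\Gamma$ and $\Gamma'$ can be coupled so that they coincide with probability at least $1-\varepsilon$. In particular, $\underline x(i_0)$ and $\overline x(i_0)$ change by at most $\varepsilon$.*

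PROOF. Let the plays agree until a transition is redirected. The last two assertions then follow from Lemma 2(b).

Let $K_0$ consist of $\partial$, the set $H$, the states of $S'$ having an external move, and the sets $K_C$ for the components $C\subset S'$. This set is finite. If the first move is external, then $\tau_{K_0}=1$. Otherwise all moves before $\tau_{K_0}$ are internal. So Lemma 3 gives (R1).

Extend each pure stationary pair $f$ of $\Gamma'$ to $S$ by fixed actions. No transition from an ergodic class of $\Gamma$ in $S'$ is redirected. The same is true of an ergodic class of $\Gamma'$ other than $\{\partial\}$. These two families of classes therefore coincide, and $\Gamma'$ has $1+\sum_{j\in S'}p_f^*(j,j)$ ergodic classes. This number is lower semicontinuous in $f$ by (C), and upper semicontinuous by (R1). ∎

## 4. Approximation by finite games.

In the following construction and in Lemmas 5, 6 and 8, the game satisfies (R) and the initial state $i_0$ is fixed. Since $\nu$ is integer-valued and uniformly continuous, there are a finite set $K\supset K_0\cup\{i_0\}$ and $\theta>0$ such that

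$$\nu(f)=\nu(g)\quad\text{whenever }\operatorname{dist}(f(k),g(k))\le\theta\text{ for all }k\in K. \tag{3}$$

We fix $K$ and $\theta$, and write $\tau=\tau_K$. The pieces of play between successive visits to $K$ are called *excursions*.

Take a finite set $L\supset K$. For $i\in L$, partition $A_i$ and $B_i$ into finitely many nonempty Borel sets of diameter at most $\theta$. The product $e$ of two such sets is a *cell*. Choose a point $u_e\in e$, and put

$$q(j|i,e)=\inf_{u\in e}p(j|i,u)\quad(j\in L),\qquad q(j|i,e)=0\quad(j\notin L).$$

After a transition from $i\in L$ to $j$ under $u\in e$, a lottery declares it *regular* with probability $q(j|i,e)/p(j|i,u)$, and *irregular* otherwise. The probability of a regular transition to $j$ is thus $q(j|i,e)$, whichever $u\in e$ is used. In each excursion the lotteries stop at the first irregular transition. Let $Z$ be the length of the excursion if it has an irregular transition, and 0 otherwise.

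For every $\eta>0$ there is an $L$ such that all sufficiently fine partitions satisfy

$$\sup_{k\in K}\sup_\pi\mathbf E_k^\pi Z\le\eta,\qquad |r(i,u)-r(i,u_e)|\le\eta\quad(i\in L,\ u\in e). \tag{4}$$

Indeed, $\mathbf EZ\le2\mathbf E(\tau-n)^++2n\chi$, where $\chi$ is the probability of an irregular transition among the first $2n$ of the excursion. First choose $n$ by (R1). By tightness and induction, choose $L$ so that every play from $K$ is unlikely to leave $L$ within $2n$ steps. Finally, an irregular transition into $L$ has probability $\sum_{j\in L}(p(j|i,u)-q(j|i,e))$, which is uniformly small for fine partitions. The second inequality in (4) follows from uniform continuity.

Let $K(i,e)$ be the nonempty set of those $k\in K$ which can be reached from $i$ by a path of positive length and positive probability, with first action pair in $e$ and with no intermediate state in $K$. The later actions on the path are arbitrary.

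We define two finite games $G^-$ and $G^+$. Their states are the points of $L$ and auxiliary states $[i,e]$. At $i\in L$ each player chooses a member of his partition, which determines a cell $e$. The payoff is $r(i,u_e)$. The next state is $j\in L$ with probability $q(j|i,e)$, and $[i,e]$ with the remaining probability. At $[i,e]$ the payoff is 0, and the next state is chosen from $K(i,e)$, by player 2 in $G^-$ and by player 1 in $G^+$. Let $x^-$ and $x^+$ be the uniform values of these games at $i_0$.

**LEMMA 5.** *If* (4) *holds, then $x^--2\eta\le\underline x(i_0)\le\overline x(i_0)\le x^++2\eta$.*

PROOF. Given a strategy $\tilde\sigma_1$ in $G^-$, player 1 constructs a fictitious play of $G^-$ alongside the real play. While the two states agree, he chooses a member of his partition by $\tilde\sigma_1$ and plays an action belonging to it. He records the member containing his opponent's action, and performs the lottery. We call such a stage *matched*.

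After a regular transition the two states again agree. After an irregular transition from $i$ under the cell $e$, the fictitious state becomes $[i,e]$. Player 1 then plays arbitrarily until the real state is in $K$, which may be so at once. That state belongs almost surely to $K(i,e)$, and he records it as the choice of player 2.

Fix any strategy of player 2. Given the fictitious history, the choice of player 1 at a matched stage has the law prescribed by $\tilde\sigma_1$ and is independent of the choice of player 2. The transition has the law prescribed by $G^-$. So the fictitious play has the law generated by $\tilde\sigma_1$ and a strategy $\tilde\sigma_2$ of $G^-$. Here $\tilde\sigma_2$ is the conditional law, given the fictitious history, of the choice recorded for player 2.

Let $\tilde r_t$ be the fictitious payoffs, and let $Z_s$ be the variable $Z$ of the $s$-th excursion. In either play this excursion has at most $Z_s$ unmatched stages. The first $n$ stages of either play lie within the first $n$ excursions. Hence

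$$\Big|\sum_{t<n}r_t-\sum_{t<n}\tilde r_t\Big|\le n\eta+\sum_{s=1}^nZ_s. \tag{5}$$

By (4), the conditional mean of $Z_s$ given the earlier excursions is at most $\eta$. Taking expectations in (5) and using (B) gives the first inequality. The last is symmetric. ∎

It remains to show that the right to choose at the auxiliary states is worth little. A pure stationary pair in $G^\pm$ consists of a cell $\varphi(i)$ for each $i\in L$ and a choice $\psi([i,e])\in K(i,e)$ for each auxiliary state. Let $P(\varphi,\psi)$ be its matrix, and take $f\in F$ with $f(i)=u_{\varphi(i)}$ on $L$.

The chain $P(\varphi,\psi)$ reaches $K$ from every state. Otherwise it would have a closed set inside $L-K$, and this set would also be closed under $f$, contrary to (R1). So the chain has embedded data $(Q,m,w)$ on $K$, defined as in (1).

**LEMMA 6.** (a) *If* (4) *holds, each entry of $(Q,m,w)$ is within $\eta$ of the corresponding entry of $(Q_f,m_f,w_f)$.*

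(b) $\nu(Q)\ge\nu(f)$.

PROOF. Couple the excursions under $f$ and $(\varphi,\psi)$ as in Lemma 5. They coincide if $Z=0$. Otherwise $Z\ge1$, and their lengths and total payoffs differ by at most $Z$. This proves (a).

For (b), call a step $j\to j'$ *admissible* if $p(j'|j,u)>0$ for some $u$, where we require $u\in\varphi(j)$ when $j\in K$. Every step of $P(f)$ is admissible. We claim that no admissible path joins two different ergodic classes of $f$.

Otherwise take a shortest such path $j_0,\dots,j_l$, from $E$ to $E'$. Its states are distinct, and the intermediate ones lie in no ergodic class. Obtain $g$ from $f$ by using the actions of the path at $j_0,\dots,j_{l-1}$. The ergodic classes of $f$ other than $E$ remain ergodic classes of $g$. The modified states lead into $E'$, so they are transient under $g$. Every ergodic class of $g$ thus avoids them, and is an ergodic class of $f$ other than $E$. Hence $\nu(g)=\nu(f)-1$, contrary to (3).

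For each ergodic class $E$ of $f$, let $\hat E$ be the set of states admissibly reachable from $E$. Every state leads under $f$ to some ergodic class, so the claim shows that the sets $\hat E$ are disjoint. If $Q(k,k')>0$, the definitions of $q$ and $K(i,e)$ give an admissible path from $k$ to $k'$. Therefore the sets $\hat E\cap K$ are $\nu(f)$ disjoint nonempty closed sets of $Q$. ∎

For a stochastic matrix $Q$ on $K$ and a vector $m\ge1$, put

$$Y=I-Q+Q^*\operatorname{diag}(m)\,Q^* .$$

**LEMMA 7.** (a) *The matrix $Y$ is invertible. Both $Q^*$ and $Y$ are continuous on each set of pairs $(Q,m)$ on which $\nu(Q)$ is constant.*

(b) *Let $P$ be a finite chain with payoff vector $r$ which reaches $K$ from every state. Let $(Q,m,w)$ be its embedded data, and let $P_0$ be the submatrix of $P$ on the complement of $K$. Then $P^*r=Y^{-1}Q^*w$ on $K$, and*

$$\lim_{\beta\to1}(1-\beta)^{-\nu(Q)}\det(I-\beta P)=\det(I-P_0)\det Y\ne0. \tag{6}$$

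PROOF. For each ergodic class $E$ of $Q$, let $\mu_E$ be its stationary row vector and $h_E$ its column of absorption probabilities. Then $Q^*=\sum_Eh_E\mu_E$, and $\mathbb R^K$ is the direct sum of the span of the $h_E$ and $\ker Q^*$. We have $Yh_E=(\mu_Em)h_E$. On $\ker Q^*$ the matrix $Y$ acts as $I-Q$, which is invertible there. So $Y$ is invertible.

The continuity of $Q^*$ is classical [16]. To see it, let $Q_n\to Q$ with $\nu(Q_n)=\nu(Q)$. Any limit point $\Pi$ of $Q_n^*$ is a projection of trace $\nu(Q)$ with $\Pi Q=Q\Pi=\Pi$. Then $\Pi Q^*=Q^*\Pi=\Pi$, and equality of the ranks gives $\Pi=Q^*$.

In (b), the renewal reward theorem gives the average payoff on $K$ as

$$\sum_Eh_E\frac{\mu_Ew}{\mu_Em}=Y^{-1}Q^*w. \tag{7}$$

Put $Q_\beta(k,k')=\mathbf E_k[\beta^\tau;X_\tau=k']$. The Schur complement formula gives

$$\det(I-\beta P)=\det(I-\beta P_0)\det(I-Q_\beta).$$

Also $Q_\beta=Q-(1-\beta)M+O((1-\beta)^2)$, where $M(k,k')=\mathbf E_k[\tau;X_\tau=k']$. The matrix $M$ has row sums $m$ and vanishes wherever $Q$ does. Hence $Q^*Mh_E=(\mu_Em)h_E$.

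Write $I-Q_\beta$ in a basis consisting of the $h_E$ and a basis of $\ker Q^*$. Divide the first $\nu(Q)$ columns by $1-\beta$, and let $\beta\to1$. The limit is block triangular, with diagonal blocks $\operatorname{diag}(\mu_Em)$ and $(I-Q)|_{\ker Q^*}$. Its determinant is $\det Y$. Since $I-P_0$ is invertible, (6) follows. ∎

**LEMMA 8.** *Let $\varepsilon>0$. If $\eta$ is sufficiently small, then $x^+-x^-\le6\varepsilon$ for every $L$ and all partitions satisfying* (4). *This remains true if some members of the partitions are removed from the action sets of both games.*

PROOF. By (R2), the sets $\mathcal K_n=\{(Q_f,m_f,w_f):\nu(f)=n\}$, for $1\le n\le|K|$, are compact. They do not depend on $L$ or the partitions. By upper semicontinuity, every triple close enough to $\mathcal K_n$ has $\nu(Q)\le n$. For small $\eta$, Lemma 6 therefore gives $\nu(Q)=\nu(f)$, whatever $\psi$ is.

By Lemma 7(a), the functions $\log|\det Y|$ and $Y^{-1}Q^*w$ are continuous on the triples with $\nu(Q)=n$. By Lemma 6(a) and the compactness of $\mathcal K_n$, their values at $(Q,m,w)$ are uniformly close to their values at $(Q_f,m_f,w_f)$ when $\eta$ is small. The latter values do not depend on $\psi$. Neither does $P_0$, because the auxiliary states lead directly into $K$.

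Let $d_\beta(\varphi,\psi)=\det(I-\beta P(\varphi,\psi))$. It is positive, since it equals 1 at $\beta=0$ and has no zero in $[0,1)$. Let $v_\beta(\varphi,\psi)\in[0,1]$ be the discounted payoff from $i_0$. There are only finitely many pairs $(\varphi,\psi)$. So for small $\eta$, Lemma 7(b) shows that for all $\beta$ near 1 and all $\varphi,\psi,\psi'$,

$$d_\beta(\varphi,\psi)\le(1+\varepsilon)\,d_\beta(\varphi,\psi'),\qquad|v_\beta(\varphi,\psi)-v_\beta(\varphi,\psi')|\le\varepsilon. \tag{8}$$

A pair of randomized stationary strategies induces product distributions $y$ of $\varphi$ and $z$ of $\psi$. By Cramer's rule, $d_\beta v_\beta$ is the determinant of $I-\beta P$ with column $i_0$ replaced by $(1-\beta)r$. Both this determinant and $d_\beta$ are linear in each row. As in [2], it follows that

$$v_\beta(y,z)=\frac{\sum_{\varphi,\psi}y(\varphi)z(\psi)\,d_\beta(\varphi,\psi)\,v_\beta(\varphi,\psi)}{\sum_{\varphi,\psi}y(\varphi)z(\psi)\,d_\beta(\varphi,\psi)}. \tag{9}$$

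Fix $\psi_0$, and replace $\psi$ by $\psi_0$ in the arguments of $d_\beta$ and $v_\beta$ in (9). By (8), each normalized weight is multiplied by at least $(1+\varepsilon)^{-2}\ge1-2\varepsilon$, and each payoff changes by at most $\varepsilon$. Hence

$$|v_\beta(y,z)-v_\beta(y,\psi_0)|\le3\varepsilon\quad\text{for all }y,z .$$

By (A), the discounted values of $G^-$ and $G^+$ are both within $3\varepsilon$ of the value of the game in which $\psi_0$ is imposed. Now let $\beta\to1$ and use (B). Removing actions only restricts the range of $y$. ∎

**THEOREM 1.** *Under Condition* (C), *the game has a uniform value at every initial state.*

PROOF. Fix $i_0$ and $\varepsilon$, and pass to $\Gamma'$. Take $\eta\le\varepsilon$ as in Lemma 8, and construct $G^\pm$ so that (4) holds. By Lemmas 4 and 5, the original game satisfies

$$x^--3\varepsilon\le\underline x(i_0)\le\overline x(i_0)\le x^++3\varepsilon. \tag{10}$$

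By Lemma 8 the two ends differ by at most $12\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

A *restriction* $\omega$ replaces each $A_i$ and $B_i$ by nonempty closed subsets $A_i'$ and $B_i'$. We give the set of restrictions the product of the Hausdorff topologies. For example, the restrictions which use finer and finer finite grids, and freeze the actions outside larger and larger finite sets of states, converge to the whole game.

**THEOREM 2.** *The following properties of the transition law are equivalent.*

(a) *Condition* (C) *holds.*

(b) *For every payoff function, every restriction $\omega$ has a uniform value $x^\omega$, and $x^\omega(i)$ is continuous in $\omega$ for each $i$.*

PROOF. Assume (a). Restrictions inherit (C), so $x^\omega$ exists. Fix $\omega$, $i_0$ and $\varepsilon$. Take $\Gamma'$, $K$, $\eta$ and $L$ for the unrestricted game, as in Theorem 1.

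For $i\in L$ and small $\delta$, choose a finite $\delta$-net in $A_i'$. Partition the $2\delta$-neighbourhood of the net according to the nearest net point, breaking ties by a fixed order. Partition the rest of $A_i$ finely in any way. Every closed set sufficiently near $A_i'$ meets exactly the same members of this partition as $A_i'$ does. Treat $B_i$ likewise, and keep only the members that are met as actions in $G^\pm$.

In Lemma 5 a player needs just one available action in each member that he may choose. Thus (10) holds, with the same $x^\pm$, for all restrictions near $\omega$. By Lemma 8 their values at $i_0$ differ by at most $12\varepsilon$. This proves (b).

Conversely, apply (b) to the restrictions with one-point action sets, which form a copy of $F$. For each $f$ and $i$, the sequence $\delta_i\bar P_n(f)r$ converges for every $r:S\to[0,1]$. By Schur's theorem $\delta_i\bar P_n(f)$ converges in $\ell^1$, so $P^*(f)$ is stochastic. Taking for $r$ the indicator of $j$ gives the continuity of $p_f^*(i,j)$. ∎

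## 5. Applications to the Doeblin and drift conditions.

We state the conditions of Kadota [10] for the set $F$.

**CONDITION (D).** *For each $f\in F$ there are a finite set $K$, an integer $l\ge1$ and $c>0$ such that $p_f^{(l)}(i,K)\ge c$ for all $i$.*

**CONDITION (UD).** *Condition* (D) *holds, and the sums $\sum_{t\le n}(p_f^{(t)}(i,E)-p_f^*(i,E))$ are bounded uniformly in $f$, $n$, $i$ and $E\subset S$.*

**LEMMA 9.** *Under* (D) *there are a finite set $K_1$, an integer $l$ and $\gamma<1$ such that $\mathbf P_i^\pi(\tau_{K_1}>l)\le\gamma$ for all $i$ and all controls $\pi$.*

PROOF. Suppose not, and let $K$ be finite. After dropping the first step, we find states and controls which avoid $K$ for arbitrarily many initial stages, with probability arbitrarily near 1. Apply (A), with $\beta=1/2$, to the indicator of $S-K$. The supremum of its discounted payoff over all states and all $f\in F$ is then 1.

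Hence for every $n$ there are $i$, $f$ and a finite set $H$ disjoint from $K$ such that $\mathbf P_i^f(X_0,\dots,X_n\in H)\ge1-1/n$. Inductively we obtain such $i_n$, $f_n$ and $H_n$, with the $H_n$ disjoint. Let $f$ agree with $f_n$ on $H_n$ for every $n$. Any finite set $K$ misses $H_n$ for large $n$, so $p_f^{(l)}(i_n,K)\to0$ for every $l$. This contradicts (D). ∎

**THEOREM 3.** *Under Condition* (UD) *the game has a uniform value $x$. For every $\varepsilon>0$ there are $n_0$ and a strategy $\sigma_1$ such that*

$$x_n(i;\sigma_1,\sigma_2)\ge x(i)-\varepsilon,\qquad\mathbf E_i^{\sigma_1,\sigma_2}\liminf_m\bar r_m\ge x(i)-\varepsilon$$

*for all $i\in S$, all $n\ge n_0$ and all $\sigma_2$. The symmetric statement holds for player 2.*

PROOF. By (UD), $\bar P_n(f)\to P^*(f)$ uniformly in $f$, and the limit is stochastic. So (C) holds, as in [10, Lemma 4], and Theorem 1 gives $x$.

In the proof of Theorem 1 we may take $K\supset K_1\cap S'$. By Lemma 9 the variables $Z_s$ then have uniformly bounded conditional second moments. The strong law for martingale differences gives $\limsup n^{-1}\sum_{s\le n}Z_s\le\eta$ almost surely. By (5), (B) and the coupling of Lemma 4, both required inequalities can be secured for each fixed initial state. They can therefore be secured on the finite set $K_1$ with a common $n_0$.

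Let $\beta\to1$ in the equation of (A). By tightness we obtain

$$x(i)=\operatorname{val}\sum_jp(j|i,\cdot)x(j).$$

Let player 1 use optimal mixed actions of these one-stage games until the time $T=\tau_{K_1}$, and then start the strategy just obtained for $X_T$ with accuracy $\varepsilon/2$. The process $x(X_{t\wedge T})$ is a bounded submartingale, so $\mathbf E\,x(X_T)\ge x(i)$. The $n$-stage sums beginning at 0 and at $T$ differ by at most $T$, and $\mathbf ET\le l/(1-\gamma)$ for every $i$. The theorem follows. ∎

The next criterion does not require the Doeblin condition.

**COROLLARY 1.** *Suppose there are a finite set $K_0$, a function $W:S\to[1,\infty)$ and $\gamma<1$ such that*

$$\sum_{j\notin K_0}p(j|i,u)W(j)\le\gamma W(i)\quad\text{for all }i,u .$$

*If $\nu$ is continuous on $F$, then* (C) *holds and the game has a uniform value. In particular this is so if $\nu$ is constant, or if the action sets are finite and the support of $p(\cdot|i,u)$ is independent of $u$ for all but finitely many $i$.*

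PROOF. We have $\mathbf P_i^\pi(\tau_{K_0}>n)\le\gamma^nW(i)$, which gives (R1). Every chain $P(f)$ thus enters an ergodic class almost surely, so $P^*(f)$ is stochastic. Take a finite $K\supset K_0\cup\{i,j\}$. The renewal formula (7) applies also to $P(f)$ and gives $p_f^*(i,j)=(Y^{-1}Q_f^*)_{ij}$. By Lemma 7(a) this is continuous in $f$ when $\nu$ is.

Under (R1), the number $\nu(f)$ is determined by the positions of the positive entries of $P(f)$. In the last case of the corollary it therefore depends on finitely many coordinates of $f$, each ranging over a finite set. ∎

For finite $S$ the drift inequality holds with $K_0=S$. Thus a game with finitely many states and compact action sets has a uniform value whenever $\nu$ is continuous on the pure stationary pairs.

## 6. Comments on Condition (C).

The stochasticity of $P^*(f)$ cannot be omitted. The uncontrolled motion $i\to i+1$ has $P^*=0$, and its payoffs need not have a Cesàro limit.

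Continuity cannot be omitted either. The following example uses the oscillation mechanism of [21], [22] and [19].

**EXAMPLE.** Put $\varepsilon_n=2^{-n^2}$. The states are $s_0,s_1,s_0',s_1'$, two absorbing states $0^*,1^*$, and the integers $n\ge1$. The payoff is 0 at $s_0,s_0',0^*$ and the even integers, and 1 elsewhere.

From $s_0$ the play goes to each even $n$ with probability $\varepsilon_n$, and otherwise to $s_0'$. From $s_1$ it goes to each odd $n$ with probability $\varepsilon_n$, and otherwise to $s_1'$. From $s_k'$ it returns to $s_k$. At an even $n$, player 1 either returns to $s_0$ or jumps. A jump leads to $0^*$ with probability $\varepsilon_n$, and otherwise to $s_1$. At an odd $n$, player 2 either returns to $s_1$ or jumps. His jump leads to $1^*$ with probability $\varepsilon_n$, and otherwise to $s_0$.

Every move leads into the set of the six named states with probability at least $1/4$. So (D) holds with $K$, $l$ and $c$ independent of $f$. This is the simultaneous Doeblin condition of Hordijk [8], and every $P^*(f)$ is stochastic.

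Put $a=V_\beta(s_0)$, $b=V_\beta(s_1)$, $d=b-a$ and $\rho=\beta^{-2}-1$. The equation in (A) gives

$$\rho a=\sum_{m\text{ even}}\varepsilon_m(d-\varepsilon_mb)^+,\qquad\rho(1-b)=\sum_{m\text{ odd}}\varepsilon_m\big(d-\varepsilon_m(1-a)\big)^+. \tag{11}$$

Here $d>0$, since otherwise (11) would give $a=0$ and $b=1$. Take $\rho=\varepsilon_n^2$. The term $m=n$ in (11) shows that $d\le2\varepsilon_n$.

Let $n$ be even. If $1-a\ge2\varepsilon_n/\varepsilon_{n-1}$, the terms with $m<n$ in the second sum vanish, and so $1-b\le4\varepsilon_{n+1}/\varepsilon_n$. In any case,

$$1-a\le\max\{2\varepsilon_n/\varepsilon_{n-1},\ 2\varepsilon_n+4\varepsilon_{n+1}/\varepsilon_n\}\to0 .$$

For odd $n$ the symmetric argument gives $b\to0$, and hence $a\to0$. Thus $V_\beta(s_0)$ has lower limit 0 and upper limit 1, and there is no uniform value. ∎

This also settles the relation between (UD) and the simultaneous Doeblin condition, which is discussed in [10, Section 5]. In the notation of Lemma 9, take a finite set $K\supset K_1$ in which every play from $K_1$ remains for $l$ steps with probability at least $1/2$. Then $p_f^{(l)}(i,K)\ge(1-\gamma)/2$ for all $f$ and $i$. So (D), and hence (UD), implies the simultaneous condition. By Theorem 3 and the example, the converse fails. The non-implication asserted in [10] should therefore be read in the opposite direction.

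## References

[1] ALTMAN, E., HORDIJK, A. and SPIEKSMA, F. M. (1997). *Contraction conditions for average and α-discount optimality in countable state Markov games with unbounded rewards.* Math. Oper. Res. **22**, 588–618.

[2] ATTIA, L. and OLIU-BARTON, M. (2019). *A formula for the value of a stochastic game.* Proc. Natl. Acad. Sci. USA **116**, 26435–26443.

[3] BATHER, J. (1973). *Optimal decision procedures for finite Markov chains. Part III: General convex systems.* Adv. Appl. Probab. **5**, 541–553.

[4] BLACKWELL, D. and FERGUSON, T. S. (1968). *The Big Match.* Ann. Math. Statist. **39**, 159–163.

[5] BOLTE, J., GAUBERT, S. and VIGERAL, G. (2015). *Definable zero-sum stochastic games.* Math. Oper. Res. **40**, 171–191.

[6] DEKKER, R., HORDIJK, A. and SPIEKSMA, F. M. (1994). *On the relation between recurrence and ergodicity properties in denumerable Markov decision chains.* Math. Oper. Res. **19**, 539–559.

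[7] FEDERGRUEN, A. (1978). *On N-person stochastic games with denumerable state space.* Adv. Appl. Probab. **10**, 452–471.

[8] HORDIJK, A. (1974). *Dynamic Programming and Markov Potential Theory.* Math. Centre Tracts **51**, Amsterdam.

[9] JAŚKIEWICZ, A. and NOWAK, A. S. (2018). *Zero-sum stochastic games.* In Handbook of Dynamic Game Theory. Springer, Cham.

[10] KADOTA, Y. (1979). *Countable state Markovian decision processes under the Doeblin conditions.* Bull. Math. Statist. **18** (3/4), 85–94.

[11] KWIATKOWSKA, M., NORMAN, G. and PARKER, D. (2006). *Game-based abstraction for Markov decision processes.* Proc. QEST 2006, 157–166.

[12] LI, X. and VENEL, X. (2016). *Recursive games: uniform value, Tauberian theorem and the Mertens conjecture.* Internat. J. Game Theory **45**, 155–189.

[13] MERTENS, J.-F. and NEYMAN, A. (1981). *Stochastic games.* Internat. J. Game Theory **10**, 53–66.

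[14] MERTENS, J.-F., NEYMAN, A. and ROSENBERG, D. (2009). *Absorbing games with compact action spaces.* Math. Oper. Res. **34**, 257–262.

[15] PUTERMAN, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, New York.

[16] SCHWEITZER, P. J. (1968). *Perturbation theory and finite Markov chains.* J. Appl. Probab. **5**, 401–413.

[17] SHAPLEY, L. S. (1953). *Stochastic games.* Proc. Natl. Acad. Sci. USA **39**, 1095–1100.

[18] SOLAN, E. (2003). *Continuity of the value of competitive Markov decision processes.* J. Theoret. Probab. **16**, 831–845.

[19] SORIN, S. and VIGERAL, G. (2015). *Reversibility and oscillations in zero-sum discounted stochastic games.* J. Dyn. Games **2**, 103–115.

[20] VENEL, X. (2015). *Commutative stochastic games.* Math. Oper. Res. **40**, 403–428.

[21] VIGERAL, G. (2013). *A zero-sum stochastic game with compact action sets and no asymptotic value.* Dyn. Games Appl. **3**, 172–186.

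[22] ZILIOTTO, B. (2016). *Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim vₙ.* Ann. Probab. **44**, 1107–1133.
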